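# The Price of LASSO and Dantzig Selector Equivalence

Claude

*Autonomous unpublished manuscript*

***Abstract*—LASSO and the Dantzig selector (DS) are known to return the same estimate when the signal is very sparse, and for certain matrices they do so for all data. This paper asks how much a matrix of the second kind can compress, and shows that it can hardly compress at all. Let an $M\times N$ matrix have unit columns and coherence bounded away from one, and suppose that $\ell_1$ minimization recovers every $S$-sparse signal, where $\log N\ll S\ll N$. If LASSO and DS agree for all data, then $N-M\le(1+o(1))N/(2S)$. A matrix built from regular simplices attains this bound, including the constant. The bound remains valid if agreement is required only for noiseless measurements of exactly recoverable signals. We also show that when $N\ge 2M$ the two programs disagree on an exactly recoverable signal with $O(\sqrt M)$ nonzero entries, and that this order is the best possible.**

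## I. Introduction

Compressive sensing rests on the fact that a well-chosen matrix with about $S\log(N/S)$ rows allows every $S$-sparse vector in $\mathbb R^N$ to be recovered by convex programming [1]–[3]. Several convex programs serve this purpose, and it is useful to know when the choice between them is immaterial.

Let $A$ be an $M\times N$ matrix of rank $M<N$, and let $y\in\mathbb R^M$ be a data vector. For a parameter $\tau>0$, LASSO [4] is the program

$$\text{minimize }\ \tau\|x\|_1+\tfrac12\|Ax-y\|_2^2, \tag{1}$$

and the Dantzig selector (DS) [5] is the program

$$\text{minimize }\ \|x\|_1\ \text{ subject to }\ \|A^T(Ax-y)\|_\infty\le\tau. \tag{2}$$

As $\tau\to0$, both reduce to

$$\text{minimize }\ \|x\|_1\ \text{ subject to }\ Ax=y. \tag{3}$$

We call $x_0$ *identifiable* if it is the unique solution of (3) for $y=Ax_0$. We say that $A$ has *complete equivalence* if (1) and (2) have a common solution for every $y$ and every $\tau>0$. Throughout, the columns $a_j$ of $A$ have unit norm, and the coherence $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$ is less than one.

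Several conditions for equivalence are known. For matrices of full column rank, complete equivalence holds when $(A^TA)^{-1}$ is diagonally dominant [6]. Conditions at a given solution appear in [7]. For $M<N$, Asif and Romberg [8] proved that the two solution paths coincide on all signals with up to about $1/(2\mu)$ nonzero entries. This covers all $S$-sparse signals with $M=O(S^2\log N)$ measurements. Derksen [9, Theorem 6.12 and Section 11] later gave a necessary and sufficient condition for equivalence on all data, in terms of the polytope $\operatorname{conv}\{\pm a_j\}$. Related conditions on polytopes are studied in [10], [11]. To our knowledge, it has not been asked whether a matrix with complete equivalence can be of any use for sparse recovery.

The main contribution of this paper is an asymptotically exact answer. If $A$ has complete equivalence, $\mu$ is bounded away from one, and all $S$-sparse signals are identifiable, then

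$$M\ \ge\ N-(1+o(1))\frac{N}{2S}\qquad\text{as }S/\log N\to\infty$$

(Theorem 1). Conversely, $M=N-\lfloor N/(2S+1)\rfloor$ is achievable. In particular, a matrix with complete equivalence that saves even one percent of the measurements can guarantee recovery only for $S=O(\log N)$. We then show that, under the same assumptions on $\mu$ and $S$, every matrix with $N\ge2M$ has an identifiable signal of sparsity $O(\sqrt M)$ on which LASSO and DS differ (Theorem 2). Neither result assumes that $A$ is random, that its coherence is small, or that it is a restricted isometry.

## II. Preliminaries on Equivalence and Identifiability

### A. Optimality conditions

Let $x$ have support $\Omega$, and put $r=(y-Ax)/\tau$. We write $A_\Omega$ for the submatrix with columns indexed by $\Omega$.

*LASSO:* The vector $x$ solves (1) if and only if

L1. $\|A^Tr\|_\infty\le1$,

L2. $A_\Omega^Tr=\operatorname{sign}(x_\Omega)$.

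*Dantzig selector:* By linear programming duality, $x$ solves (2) if and only if L1 holds and some $\lambda\in\mathbb R^N$ obeys

DS1. $\|A^TA\lambda\|_\infty\le1$ and $A_\Omega^TA\lambda=\operatorname{sign}(x_\Omega)$,

DS2. $\langle\lambda,A^Tr\rangle=\|\lambda\|_1$.

A vector $\lambda$ that certifies one solution of (2) in this way certifies all of them.

*Identifiability:* Let $W=\ker A$. For a signal with support $\Gamma$ and sign sequence $z$, each of the following is equivalent to identifiability [12], [3, Theorems 4.26 and 4.30]:

I1. $|\langle z,w_\Gamma\rangle|<\|w_{\Gamma^c}\|_1$ for every nonzero $w\in W$.

I2. $A_\Gamma$ has full column rank, and some $r_0$ obeys $A_\Gamma^Tr_0=z$ and $\|A_{\Gamma^c}^Tr_0\|_\infty<1$.

Define

$$B=\{w\in W:\|w\|_1\le1\},\qquad \rho(\Gamma)=\max_{w\in B}\|w_\Gamma\|_1 .$$

The function $\rho$ is monotone and subadditive. We call $\Gamma$ *good* if $\rho(\Gamma)<1/2$. By I1, this holds exactly when every signal supported in $\Gamma$ is identifiable.

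### B. Matrices with complete equivalence

We begin with the construction that will turn out to be optimal.

**Lemma 1.** *For all $S\ge1$ and $N\ge2S+1$ there is a matrix with $M=N-\lfloor N/(2S+1)\rfloor$ rows and coherence $1/(2S)$ such that every $S$-sparse signal is identifiable, and (1) and (2) have the same unique solution for every $y$ and $\tau>0$.*

*Proof:* Put $m=2S+1$. Take $A$ block diagonal, with $\lfloor N/m\rfloor$ blocks whose columns are the vertices of a regular simplex in $\mathbb R^{m-1}$, and an identity block for the remaining columns. All three programs decouple over the blocks. On the identity block, (1) and (2) are both soft thresholding. It therefore suffices to treat a single simplex, for which

$$A^TA=\tfrac{m}{m-1}\left(I-\tfrac1m\mathbf 1\mathbf 1^T\right).$$

Its null space is spanned by $\mathbf 1$, so every set of size $S$ is good.

Let $x$ solve (1), and set $c=A^Tr$ and $J=\{j:|c_j|=1\}\supseteq\Omega$. The entries of $c$ sum to zero and $m$ is odd, so $J^c$ is nonempty. Let $\bar c\in(-1,1)$ be the average of $c$ over $J^c$, and form $c'$ by replacing these entries of $c$ with $\bar c$. Take

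$$\lambda=\tfrac{m-1}{m}(c'-\bar c\,\mathbf 1).$$

Then $A^TA\lambda=c'$, which gives DS1. The support of $\lambda$ is $J$ and its signs there are $c_J$, which gives DS2. Hence $x$ solves (2).

By DS1 and DS2 with this $\lambda$, any solution $x'$ of (2) is supported in $J$ and obeys $A_J^T(y-Ax')=\tau c_J$. Since $A_J$ has full column rank, $x'=x$. ∎

**Remark.** *Complete equivalence alone does not force $M$ to be close to $N$. Take the $N=M(M+1)/2$ columns $(e_i-e_j)/\sqrt2$, $i<j$, in the zero-sum hyperplane of $\mathbb R^{M+1}$. If $\|A^Tr\|_\infty<1$, then $\lambda=0$ certifies the LASSO solution. Otherwise, let $I$ and $J$ be the sets where $r$ is largest and smallest. Then DS1 and DS2 hold with the coefficients $\lambda$ given by*

$$A\lambda=\frac{2}{|I|+|J|}\sum_{i\in I,\,j\in J}\frac{e_i-e_j}{\sqrt2}.$$

*This matrix has $\mu=1/2$, but it guarantees recovery only for $S=1$.*

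### C. Separating signals

We call $x_0$ *separating* if it is identifiable and, for $y=Ax_0$ and all sufficiently small $\tau>0$, the programs (1) and (2) have no common solution. A matrix with complete equivalence has no separating signal.

One of the sufficient conditions for equivalence in [8, Lemma 1], called H2 there, is the irrepresentable condition of [12], [13]. The next lemma shows that its non-strict form is necessary, with no assumption of general position.

**Lemma 2.** *Let $x_0\neq0$ have support $\Gamma$ and sign sequence $z$. If $x_0$ is identifiable but not separating, then*

$$\|A^TA_\Gamma(A_\Gamma^TA_\Gamma)^{-1}z\|_\infty\le1. \tag{4}$$

*Proof:* There are common solutions $x$ of (1) and (2) along some sequence $\tau\to0$. They obey $\|x\|_1\le\|x_0\|_1$ and $\|A^TA(x-x_0)\|_\infty\le\tau$, so they converge to $x_0$ by identifiability. Fix one of them with $\operatorname{sign}(x_\Gamma)=z$. Its support $\Omega$ contains $\Gamma$, so $r=A(x_0-x)/\tau$ lies in the range of $A_\Omega$.

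Let $u=A\lambda$, with $\lambda$ as in DS1 and DS2. By L2 and DS1 we have $A_\Omega^T(u-r)=0$, and hence $\langle u-r,r\rangle=0$. Therefore

$$\|u\|_2^2=\langle\lambda,A^Tu\rangle\le\|\lambda\|_1=\langle u,r\rangle=\|r\|_2^2 .$$

This gives $\|u-r\|_2^2=\|u\|_2^2-\|r\|_2^2\le0$, so $r=A\lambda$. With $r_0$ from I2, it follows that $\langle r_0,r\rangle\le\|\lambda\|_1=\|r\|_2^2$. Thus

$$0\ge\tau\langle r_0-r,r\rangle=\sum_{j\in\Omega\setminus\Gamma}\left(|x_j|-x_j\,a_j^Tr_0\right).$$

Each term of the sum is positive, so $\Omega=\Gamma$. Hence $r=A_\Gamma(A_\Gamma^TA_\Gamma)^{-1}z$, and L1 is (4). ∎

We say that $A$ has *property* $\mathrm H(K)$ if (4) holds for every identifiable signal with at most $K$ nonzero entries. The value $K=\infty$ is allowed. By Lemma 2, either $\mathrm H(K)$ holds or there is a separating signal with at most $K$ nonzero entries. This is the only consequence of equivalence that we will use.

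Put $\kappa=1/(1-\mu)$, and for a good set $V$ write $Q^V=(A_V^TA_V)^{-1}$. The next lemma rests on the familiar link between Tropp's exact recovery condition [14] and diagonal dominance (compare [6], [15]).

**Lemma 3.** *Suppose that $\mathrm H(K)$ holds and that $V$ is good, with $|V|\le K+1$. Then for every $i\in V$,*

$$Q^V_{ii}\ge1\qquad\text{and}\qquad\sum_{j\in V\setminus\{i\}}|Q^V_{ij}|\le\kappa .$$

*Proof:* Let $\Gamma=V\setminus\{i\}$ and $\beta=(A_\Gamma^TA_\Gamma)^{-1}A_\Gamma^Ta_i$. Every sign sequence $z$ on $\Gamma$ is identifiable, so (4) gives $\langle\beta,z\rangle\le1$ for all $z$. Thus $\|\beta\|_1\le1$. Block inversion gives

$$1/Q^V_{ii}=1-a_i^TA_\Gamma\beta,\qquad Q^V_{ij}=-Q^V_{ii}\,\beta_j . \tag{5}$$

Both claims follow, since $0\le a_i^TA_\Gamma\beta\le\mu\|\beta\|_1\le\mu$. ∎

## III. Equivalence and Flatness of the Null Space

Property $\mathrm H(K)$ says nothing about signals that are not identifiable, and we are only told that sets of size $S$ are good. Our main task is therefore to produce much larger good sets. To this end, call $W$ *$(\omega,k)$-flat* if

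$$\|w\|_\infty\le\max\left\{\sqrt\omega\,\|w\|_2,\ \|w\|_1/k\right\}\qquad\text{for all }w\in W,$$

where $\omega>0$ and $0<k\le\infty$. We first show that flatness makes random sets good. We then show that, under $\mathrm H(K)$, good random sets improve flatness. From now on $L=\log(2N)$.

### A. Random supports

The first lemma is a change of density. It plays the role that Lewis weights play in the sampling of subspaces of $\ell_1$ [16], [17].

**Lemma 4.** *Let $W$ be $(\omega,k)$-flat, let $\Gamma$ have $m\ge1$ elements, and put $\sigma=\omega+3m/k^2$. There is an $N\times m$ matrix $D$ such that $D^Tw=w_\Gamma$ for all $w\in W$, and every row of $D$ has squared norm at most $4\sigma$.*

*Proof:* Call $D$ admissible if $D^Tw=w_\Gamma$ on $W$. Consider the vectors in $\mathbb R^N$ that dominate, entry by entry, the squared row norms of some admissible $D$. They form a nonempty, closed, convex, upward closed set. By the separating hyperplane theorem, it suffices to find, for each probability vector $\pi$, an admissible $D$ with

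$$\sum_l\pi_l\sum_{j\in\Gamma}D_{lj}^2\le4\sigma .$$

Define

$$b_l=\pi_l+\frac{\mathbf 1_\Gamma(l)}{m}+\frac1N,\qquad q_l=\min\{b_l,1/m\},\qquad J=\{l:b_l\ge1/m\}.$$

Then $\sum_l b_l=3$ and $\Gamma\subseteq J$. The bound $q_l\le1/m$, the Cauchy–Schwarz inequality and flatness give, for $w\in W$,

$$\sum_l\frac{w_l^2}{q_l}\ge\max\left\{m\|w\|_2^2,\ \tfrac13\|w\|_1^2\right\}\ge\frac m\sigma\|w\|_\infty^2 .$$

Let $P$ be the orthogonal projection onto $\{(w_l/\sqrt{q_l})_l:w\in W\}$. For $j\in J$ we have $q_j=1/m$, and so

$$P_{jj}=\max_{w\in W\setminus\{0\}}\frac{m\,w_j^2}{\sum_lw_l^2/q_l}\le\sigma .$$

The matrix with entries $D_{lj}=P_{lj}/\sqrt{mq_l}$, $j\in\Gamma$, is admissible. Splitting the sum over $l$ according to $J$, we obtain

$$\begin{aligned}\sum_lb_l\sum_{j\in\Gamma}D_{lj}^2&=\frac1m\sum_{l\notin J}\sum_{j\in\Gamma}P_{lj}^2+\sum_{l\in J}b_l\sum_{j\in\Gamma}P_{lj}^2\\&\le\frac1m\sum_{j\in\Gamma}P_{jj}+\sum_{l\in J}b_lP_{ll}\le4\sigma .\end{aligned}$$

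Since $\pi_l\le b_l$, the proof is complete. ∎

**Lemma 5.** *Let $W$ be $(\omega,k)$-flat. Let $U$ contain each index $j$ independently with probability $p_j$, and put*

$$\Delta(U)=\max_{w\in B}\Big|\,\|w_U\|_1-\sum_jp_j|w_j|\,\Big| .$$

*Then for $1\le q\le2L$,*

$$\mathbb E\,\Delta(U)^q\le\mathbb E\left(20\sqrt{L\,(\omega+3|U|/k^2)}\right)^q .$$

*Proof:* Let $\varepsilon_j$ be independent uniform signs. Symmetrization and the contraction principle [18, Lemma 6.3 and Theorem 4.12] give

$$\mathbb E\,\Delta(U)^q\le2^q\,\mathbb E\max_{w\in B}\Big|\sum_{j\in U}\varepsilon_j|w_j|\Big|^q\le4^q\,\mathbb E\max_{w\in B}\Big|\sum_{j\in U}\varepsilon_jw_j\Big|^q .$$

Condition on a nonempty $U$, and take $D$ and $\sigma$ from Lemma 4 with $\Gamma=U$. The last maximum is at most $\|D\varepsilon_U\|_\infty$. By Khintchine's inequality, each entry $X$ of $D\varepsilon_U$ obeys $(\mathbb E|X|^{2L})^{1/(2L)}\le\sqrt{8L\sigma}$. Hence

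$$\left(\mathbb E_\varepsilon\|D\varepsilon_U\|_\infty^q\right)^{1/q}\le N^{1/(2L)}\sqrt{8L\sigma}\le\sqrt{8eL\sigma}\le5\sqrt{L\sigma}.$$

Averaging over $U$ proves the claim. ∎

### B. Sampling along a null vector

The next lemma is the key step. It shows that a set drawn according to the magnitudes of a null vector cannot often be both small and safely good.

**Lemma 6.** *Suppose that $\mathrm H(K)$ holds, and let $w\in W$ have $w_i=1$. Let $U$ contain $i$, and let it contain each $j\ne i$ independently with probability*

$$p_j=\frac{4\kappa|w_j|}{1+4\kappa|w_j|}.$$

*Let $\mathcal G$ be the event that $|U|\le K$ and $U\cup\{j\}$ is good for every $j$. Then $\mathbb P(\mathcal G)\le1/4$.*

*Proof:* For a set $V\ni i$ and $j\in V\setminus\{i\}$, put $g(V,j)=|Q^V_{ij}|$ if $V$ is good and $|V|\le K+1$, and put $g(V,j)=0$ otherwise. By Lemma 3, $\sum_jg(V,j)\le\kappa$ for every such $V$.

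On $\mathcal G$, define $v=A_UQ^Ue_i$. Then $a_i^Tv=1$, and $a_j^Tv=0$ for the other $j\in U$. For $j\notin U$, the number $a_j^Tv$ is the coefficient of $a_i$ in the regression of $a_j$ on $A_U$. Applying (5) and Lemma 3 to $V=U\cup\{j\}$, with $j$ in the role of $i$, gives

$$|a_j^Tv|=|Q^V_{ij}|/Q^V_{jj}\le g(U\cup\{j\},j).$$

Since $v^TAw=0$, we conclude that

$$\mathbf 1_{\mathcal G}\le\sum_{j\notin U}|w_j|\,g(U\cup\{j\},j).$$

For $j\in V\setminus\{i\}$ we have $\mathbb P(U=V)=4\kappa|w_j|\,\mathbb P(U=V\setminus\{j\})$. Taking expectations therefore yields

$$\mathbb P(\mathcal G)\le\frac1{4\kappa}\,\mathbb E\sum_{j\in U\setminus\{i\}}g(U,j)\le\frac14 . \qquad ∎$$

With $p_i=1$, the probabilities in Lemma 6 satisfy

$$p_j\le4\kappa|w_j|\ \text{ for all }j,\qquad\mathbb E|U|\le4\kappa\|w\|_1 . \tag{6}$$

We now combine Lemmas 5 and 6 under the following recovery conditions:

R1. Every $S$-sparse signal is identifiable.

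R2. $\displaystyle\eta:=\frac{\log(2N)}{(1-\mu)^3S}\le c_0$.

Here $c_0$ is a small absolute constant. We make no attempt to optimize it, and $c_0=10^{-14}$ suffices. Note that R1 implies $S\le M<N$.

**Lemma 7.** *Suppose that R1, R2 and $\mathrm H(K)$ hold, where $S\le K\le\infty$. Then $W$ is $(\omega,K/(16\kappa))$-flat with $\omega=10^4\kappa^3/S$.*

*Proof:* Apply Lemma 6 to any $w\in W$ with an entry equal to one. By R1, the event $\mathcal G$ occurs whenever $|U|<S$. Thus $\mathbb P(|U|\ge S)\ge3/4$, and (6) gives $4\kappa\|w\|_1\ge3S/4$. It follows that

$$\|v\|_\infty\le\gamma\|v\|_1\quad\text{for all }v\in W,\qquad\text{where }\gamma=6\kappa/S . \tag{7}$$

Now consider the compact set

$$\{w\in W:\ \|w\|_\infty=1,\ \omega\|w\|_2^2\le1\}.$$

If it is empty, then $W$ is $(\omega,\infty)$-flat and we are done. Otherwise choose an element $w$ of least $\ell_1$ norm, and call this norm $k$. By minimality, $W$ is $(\omega,k)$-flat, and by (7), $1/k\le\gamma$. It remains to show that $k\ge K/(16\kappa)$.

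After a change of sign, $w_i=1$ for some $i$. Draw $U$ as in Lemma 6. For $v\in B$, (7) gives $\|v\|_2^2\le\gamma$. Hence by (6),

$$\sum_jp_j|v_j|\le4\kappa\|w\|_2\|v\|_2\le4\kappa\sqrt{\gamma/\omega}\le0.1 .$$

Moreover, $3\,\mathbb E|U|/k^2\le12\kappa\gamma\le\omega$. Lemma 5 with $q=1$, Jensen's inequality and the identity $\omega L=10^4\eta$ now give

$$\mathbb E\,\rho(U)\le0.1+20\sqrt{2\omega L}\le0.2 .$$

Thus $\rho(U)<0.4$ with probability at least $1/2$. On this event every $U\cup\{j\}$ is good, because $\rho(\{j\})\le\gamma\le0.1$. Lemma 6 then forces $\mathbb P(|U|>K)\ge1/4$. This is impossible if $K=\infty$. If $K$ is finite, Markov's inequality and (6) give $4\kappa k\ge K/4$, as required. ∎

**Remark.** *For $K=\infty$, Lemma 7 says that every diagonal entry of the orthogonal projection onto $W$ is at most $\omega$. This already gives $N-M\le\omega N$, which has the right order. To find the right constant, we will apply (4) to signals supported on almost all of the coordinates.*

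## IV. Equivalence and the Number of Measurements

The null space in Lemma 1 is spanned by vectors with disjoint supports, so it is the range of a projection of $\ell_1$ operator norm one. We now show that equivalence forces an approximate version of this property.

**Lemma 8.** *Suppose that R1, R2 and $\mathrm H(\infty)$ hold, and let $n=\lfloor\eta^{-1/4}/100\rfloor$. Then there is a linear projection $\Pi$ of $\mathbb R^N$ onto $W$ with*

$$\|\Pi\|_{1\to1}\le(1-5/n)^{-1}.$$

*Proof:* By Lemma 7, $W$ is $(\omega,\infty)$-flat. The choice of $n$ gives

$$20\le n\le N,\qquad\omega L\le10^{-4}n^{-4}. \tag{8}$$

Put $\alpha=1-1/n$.

*Step 1: A balanced partition.* Assign each index independently and uniformly to one of $n$ classes $F_1,\dots,F_n$. By Lemma 5 with $q=2L$,

$$\mathbb E\max_t\Delta(F_t)\le n^{1/(2L)}\cdot20\sqrt{\omega L}\le n^{-2}.$$

We may therefore fix a partition such that

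$$\|w_{F_t}\|_1\ge\frac\alpha n\|w\|_1\qquad\text{for all }w\in W\text{ and all }t. \tag{9}$$

Fix a class $F$ and put $\Gamma=F^c$. By (9), $A_\Gamma$ has full column rank. For $l\in F$, let $\beta_l=(A_\Gamma^TA_\Gamma)^{-1}A_\Gamma^Ta_l$. When needed, vectors indexed by $\Gamma$ or $F$ are extended by zeros to $\mathbb R^N$.

*Step 2: Rounding to an identifiable sign sequence.* We claim that for $l\in F$,

$$\langle A_\Gamma\beta_l,r\rangle\le1\qquad\text{whenever }\|A^Tr\|_\infty\le\alpha . \tag{10}$$

Given such an $r$, draw independent signs $z_j$, $j\in\Gamma$, with means $a_j^Tr$, and put $\xi=z-A_\Gamma^Tr$. Let $D$ be the matrix of Lemma 4 for $\Gamma$. Its rows have squared norm at most $4\omega$. Hoeffding's inequality and (8) give

$$\mathbb P\left(\|D\xi\|_\infty\ge\frac{\alpha}{n^2}\right)\le2N\exp\left(-\frac{\alpha^2}{8\omega n^4}\right)\le2Ne^{-1000L}<\frac1{16n}. \tag{11}$$

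Outside this event, (9) shows that every nonzero $w\in W$ obeys

$$\begin{aligned}|\langle z,w_\Gamma\rangle|&=|\langle D\xi,w\rangle-\langle A_F^Tr,w_F\rangle|\\&<\tfrac1n\|w_F\|_1+\alpha\|w_F\|_1=\|w_F\|_1 .\end{aligned}$$

Then $z$ is identifiable by I1, and (4) gives $\langle\beta_l,z\rangle\le1$.

Next let $X=\langle\beta_l,\xi\rangle$. We may assume $\beta_l\ne0$, as otherwise (10) is trivial. Since $|\xi_j|\le2$ and $\mathbb E\xi_j^2\ge1-\alpha^2\ge1/n$, we have $\mathbb E\xi_j^4\le4n(\mathbb E\xi_j^2)^2$. By independence, $\mathbb EX^4\le4n(\mathbb EX^2)^2$. As $X$ has mean zero, the Cauchy–Schwarz and Hölder inequalities give

$$\mathbb P(X\ge0)\ge\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}\ge\frac1{16n}.$$

Comparing this with (11), we find an identifiable $z$ with $X\ge0$. For this $z$,

$$\langle A_\Gamma\beta_l,r\rangle=\langle\beta_l,z\rangle-X\le1,$$

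which proves (10).

*Step 3: The projection.* By (10) and linear programming duality, there is $h_l\in\mathbb R^N$ with $Ah_l=A_\Gamma\beta_l$ and $\|h_l\|_1\le1/\alpha$. The vector $h_l-\beta_l$ lies in $W$ and agrees with $h_l$ on $F$. Hence (9) gives $\|h_l-\beta_l\|_1\le n/\alpha^2$.

Carry this out for every class, and let $R$ be the $N\times N$ matrix whose $l$th column is $(h_l-\beta_l)/n$. Its range lies in $W$, and $\|R\|_{1\to1}\le\alpha^{-2}$.

For $w\in W$ and each class $F$, the identity $A_Fw_F=-A_\Gamma w_\Gamma$ gives $-\sum_{l\in F}w_l\beta_l=w-w_F$. Summing over the classes,

$$Rw=w-\frac wn+\frac1n\sum_lw_lh_l ,\qquad\text{so}\qquad\|Rw-w\|_1\le\frac3n\|w\|_1 .$$

Thus $R|_W$ is invertible on $W$, and $\Pi=(R|_W)^{-1}R$ is a projection onto $W$. Its norm is at most $\alpha^{-2}(1-3/n)^{-1}\le(1-5/n)^{-1}$. ∎

The main result follows by estimating the trace of this projection.

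**Theorem 1.** *Let $A$ obey R1 and R2. If $A$ has complete equivalence, or merely has no separating signal, then*

$$N-M\le\left(1+C\eta^{1/4}\right)\frac N{2S}, \tag{12}$$

*where $C$ is an absolute constant.*

*Proof:* By Lemma 2, $\mathrm H(\infty)$ holds. Take $\Pi$ from Lemma 8, and let $\nu=(1-5/n)^{-1}<2$. Every column of $\Pi$ lies in $W$ and has $\ell_1$ norm at most $\nu$.

Fix a nonzero row $l$ of $\Pi$. Let $m_l=\max_j|\Pi_{lj}|$, and put $v_j=|\Pi_{lj}|/m_l\in[0,1]$. Let $w$ be a column of $\Pi$ with $|w_l|=m_l$. The $l$th entry of the identity $\Pi w=w$ gives $1\le\sum_jv_j|w_j|$.

Put $\theta=\max\{1,\|v\|_1/S\}$. The vector $v/\theta$ has entries in $[0,1]$ that sum to at most $S$. It is therefore a convex combination of indicators of sets of size at most $S$. All these sets are good, so

$$1\le\sum_jv_j|w_j|\le\frac\theta2\|w\|_1\le\frac{\theta\nu}2 .$$

Since $\nu<2$, this forces $\theta>1$, and hence $\|v\|_1\ge2S/\nu$. Consequently

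$$\Pi_{ll}\le m_l\le\frac\nu{2S}\sum_j|\Pi_{lj}| ,$$

which also holds for a zero row. Summing over $l$,

$$N-M=\operatorname{trace}\Pi\le\frac\nu{2S}\sum_{l,j}|\Pi_{lj}|\le\nu^2\frac N{2S}.$$

Finally, $\nu^2\le1+20/n\le1+4000\,\eta^{1/4}$. ∎

Lemma 1 and Theorem 1 together determine the price of complete equivalence. Fix any bound $\mu\le\mu_0$ with $0<\mu_0<1$, and let $\log N\ll S\ll N$. Then the largest possible value of $N-M$ for a matrix with complete equivalence that recovers all $S$-sparse signals is $(1+o(1))N/(2S)$.

A matrix that compresses more than this has a separating signal. The next theorem shows how sparse that signal can be taken.

**Theorem 2.** *Let $A$ obey R1 and R2, and let $N\ge2M$. Then there is a separating signal with at most $C(1-\mu)^{-3}\sqrt M$ nonzero entries, where $C$ is an absolute constant.*

*Proof:* Conditions R1 and R2 remain true if we decrease $S$ to $\lceil\kappa^3L/c_0\rceil$, so assume that $S$ has this value. Put $K=\max\{S,33\kappa\sqrt M\}$.

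The null vectors supported on the first $2M$ coordinates form a space of dimension at least $M$. The orthogonal projection onto this space has a diagonal entry of at least $1/2$. Rescaling the corresponding column gives $w\in W$, supported on those coordinates, with

$$\|w\|_\infty\ge1,\qquad\|w\|_2^2\le2,\qquad\|w\|_1\le2\sqrt M .$$

Since $\omega<1/2$ and $32\kappa\sqrt M<K$, the space $W$ is not $(\omega,K/(16\kappa))$-flat. By Lemma 7, $\mathrm H(K)$ fails. By Lemma 2, there is a separating signal with at most $K$ nonzero entries.

It remains to check that $L=O(\sqrt M)$. If all $2s$-sparse signals are identifiable, then $M\ge s\log(N/(4s))/\log9$ [3, Theorem 10.11]. Take $s=\lceil L\rceil$. Since $N>S\ge L/c_0$, we have $2s\le S$ and $\log(N/(4s))\ge L/2$. Hence $M\ge L^2/5$, and $K\le C\kappa^3\sqrt M$. ∎

The order $\sqrt M$ cannot be improved. Concatenate the identity with a normalized Hadamard matrix, so that $N=2M$ and $\mu=1/\sqrt M$. For large $M$ this matrix obeys R1 and R2. By [8, Lemma 1 and Theorem 1], it has no separating signal with at most $\sqrt M/2$ nonzero entries.

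## V. Discussion

Three requirements on a matrix can now be compared. Recovering every $S$-sparse signal takes about $S\log(N/S)$ measurements. Making LASSO and DS agree on those signals takes $O(S^2\log N)$ measurements [8]. Making them agree on every signal that the matrix happens to recover takes all but a fraction of about $1/(2S)$ of the $N$ possible measurements. In terms of coherence alone, R1 holds whenever $S<(1+1/\mu)/2$ [12]. Theorem 1 then says that complete equivalence implies $N-M\le(1+o(1))\mu N$ as $\mu\log N\to0$.

The proofs use equivalence only through (4), and this has two further consequences. First, both theorems remain true with "separating signal" replaced by "identifiable signal that violates (4)". Gaps between $\ell_1$ recovery and conditions of this type, or the greedy methods they govern, were known for particular random ensembles [19], [20]. Theorem 2 shows that no design obeying R1 and R2 with $N\ge2M$ avoids the gap. This holds even when $S$ is far below $\sqrt M$, where the identifiability of the offending signal does not follow from R1.

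Second, there is a consequence for polytopes. Condition R1 says that $\operatorname{conv}\{\pm a_j\}$ is $S$-neighborly [21]. A polytope is *perfectly centered* if the relative interior of each face meets the normal cone of that face [10]. By I2, an identifiable sign sequence spans a face. If $f$ is the meeting point for this face, then $f/\|f\|_2^2=A_\Gamma(A_\Gamma^TA_\Gamma)^{-1}z$, and (4) holds. Thus (12) applies, under R2, to every perfectly centered, centrally symmetric, $S$-neighborly polytope with $2N$ vertices on the unit sphere of $\mathbb R^M$. For $N=2M$ and $\mu$ bounded away from one, such a polytope is only $O(\log M)$-neighborly. General centrally symmetric polytopes of this size can have neighborliness proportional to $M$ [22].

Our constants are large, and the results should be read asymptotically. We have not treated columns that are unnormalized or nearly parallel. We also do not know what happens for $2\le S=O(\log N)$. The example following Lemma 1 shows that some lower bound on $S$ is needed, but the logarithm in R2 comes from a maximum over the $N$ rows of $D$ and may be an artifact of the proof. It would be interesting to know whether complete equivalence and the recovery of all $2$-sparse signals already force $N=O(M)$.

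## References

[1] E. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, vol. 52, no. 2, pp. 489–509, 2006.

[2] D. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, pp. 1289–1306, 2006.

[3] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[4] R. Tibshirani, "Regression shrinkage and selection via the lasso," *J. Roy. Statist. Soc. Ser. B*, vol. 58, no. 1, pp. 267–288, 1996.

[5] E. Candès and T. Tao, "The Dantzig selector: Statistical estimation when $p$ is much larger than $n$," *Ann. Statist.*, vol. 35, no. 6, pp. 2313–2351, 2007.

[6] N. Meinshausen, G. Rocha, and B. Yu, "Discussion: A tale of three cousins: Lasso, L2Boosting and Dantzig," *Ann. Statist.*, vol. 35, no. 6, pp. 2373–2384, 2007.

[7] G. James, P. Radchenko, and J. Lv, "DASSO: Connections between the Dantzig selector and lasso," *J. Roy. Statist. Soc. Ser. B*, vol. 71, pp. 127–142, 2009.

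[8] M. S. Asif and J. Romberg, "On the LASSO and Dantzig selector equivalence," in *Proc. Conf. Information Sciences and Systems (CISS)*, 2010.

[9] H. Derksen, "A general theory of singular values with applications to signal denoising," arXiv:1705.10881, 2017.

[10] K. Fukuda and C. Weibel, "On $f$-vectors of Minkowski additions of convex polytopes," arXiv:math/0510470, 2005.

[11] A. González-Sanz, M. Nutz, and A. Riveros Valdevenito, "Monotonicity in quadratically regularized linear programs," arXiv:2408.07871, 2024.

[12] J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Trans. Inf. Theory*, vol. 50, no. 6, pp. 1341–1344, 2004.

[13] P. Zhao and B. Yu, "On model selection consistency of Lasso," *J. Mach. Learn. Res.*, vol. 7, pp. 2541–2563, 2006.

[14] J. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

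[15] J. Duan, C. Soussen, D. Brie, J. Idier, and Y.-P. Wang, "On LARS/homotopy equivalence conditions for over-determined LASSO," *IEEE Signal Process. Lett.*, vol. 19, no. 12, 2012.

[16] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proc. Amer. Math. Soc.*, vol. 108, no. 2, pp. 363–369, 1990.

[17] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," in *Proc. ACM Symp. Theory of Computing (STOC)*, 2015.

[18] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[19] D. Donoho, "For most large underdetermined systems of linear equations the minimal $\ell_1$-norm solution is also the sparsest solution," *Comm. Pure Appl. Math.*, vol. 59, no. 6, pp. 797–829, 2006.

[20] H. Rauhut, "On the impossibility of uniform sparse reconstruction using greedy methods," *Sampl. Theory Signal Image Process.*, vol. 7, no. 2, pp. 197–215, 2008.

[21] D. Donoho, "Neighborly polytopes and sparse solution of underdetermined linear equations," Tech. Rep., Dept. of Statistics, Stanford University, 2005.

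[22] N. Linial and I. Novik, "How neighborly can a centrally symmetric polytope be?" *Discrete Comput. Geom.*, vol. 36, pp. 273–281, 2006.
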